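\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{\mathbb B}
\newcommand{\Sf}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Sol}{\mathcal S}
\newcommand{\ball}[2]{{\rm B}\left[#1;#2\right]}
\newcommand{\dist}{{\rm dist}}
\newcommand{\inc}{{\rm inc}}

\begin{document}

\title{On the limits of global implicit function theorems for set-valued
inclusions with hidden concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
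A theorem of Uderzo provides continuous global solutions to a parameterized
inclusion $\F(p,x)\subseteq C$ over any paracompact parameter space, under
semicontinuity, $C$-increase and concavity assumptions. This paper asks whether
it is enough that each $\F(p,\cdot)$ be concave after a homeomorphic change of
variables depending on $p$. The other hypotheses are kept, two of them in a
stronger form: joint upper semicontinuity, and uniform $C$-increase at all
points. For unknowns in arbitrary Banach spaces, the answer is positive exactly
when the parameter space is a C-space. For unknowns in $\R^n$, it is positive
over every paracompact space if $n\le3$, and negative over a compact metric
space if $n\ge6$. For $n\ge7$ it is negative even for one continuous scalar
inequality that is linear in suitable coordinates. The cases $n=4,5$ remain
open. A corresponding counterexample is given for ideal efficient solutions in
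vector optimization.
\end{abstract}

\noindent{\bf Keywords:} Set-valued inclusion problem, implicit function,
hidden concavity, continuous selection, C-space, cell-like map, ideal efficient
solution.


\section{Introduction}

Let $P$ be a topological space, let $\X$ be a Banach space, and let $C$ be a
closed, convex cone in a normed space $\Y$. A set-valued mapping
$\F:P\times\X\rightrightarrows\Y$ defines the family of problems
$$
  \hbox{find $x\in\X$:}\qquad \F(p,x)\subseteq C, \leqno({\tt SVI}_p)
$$
whose solution sets will be denoted by $\Sol(p)$. A continuous function
$s:P\to\X$ with $s(p)\in\Sol(p)$ for all $p$ will be called a {\it global
implicit function}.

Uderzo \cite[Theorem 3.4]{Uder24} proved that such a function exists if $P$ is
paracompact and $\F$ is suitably semicontinuous, uniformly $C$-increasing in $x$
and $C$-concave in $x$. Concavity serves there only to make the sets $\Sol(p)$
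convex, so that Michael's selection theorem \cite{Mich56} applies. Many
nonconvex models become convex in other coordinates (see \cite{Hors84}). It is
therefore natural to try to replace concavity by {\it hidden concavity}: for
each $p$ there is a homeomorphism $h_p$ of $\X$ such that $\F(p,h_p(\cdot))$ is
$C$-concave. Like concavity, this is a property of each single problem, and
nothing is required of the dependence of $h_p$ on $p$.

The present paper investigates how far this improvement can go. It considers
{\it admissible} families over paracompact spaces (Definition \ref{def:adm}).
These have hidden concavity and satisfy the other hypotheses of
\cite[Theorem 3.4]{Uder24}, two of them in a stronger form. They always have
constant local implicit functions, so that every obstruction is global. The
findings are the following.

\begin{itemize}
\item[(a)] All admissible families over $P$, in all Banach spaces, have a global
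implicit function if and only if $P$ is a C-space in the sense of dimension
theory. Over any other $P$ there is a counterexample in $\ell_1(P)$ that is
linearized by uniformly bi-Lipschitz changes of variables
(Theorem \ref{thm:C}).

\item[(b)] If $\dim\X\le3$, every admissible family has a global implicit
function (Theorem \ref{thm:three}).

\item[(c)] This fails in $\R^n$ for all $n\ge6$, over a compact metric space
(Theorem \ref{thm:six}). For $n\ge7$ it fails over the Hilbert cube for a
continuous scalar inequality $f(p,x)\ge0$ in which every $f(p,h_p(\cdot))$ is a
coordinate function (Theorem \ref{thm:seven}).
\end{itemize}

The closest earlier results belong to selection theory. Michael \cite{Mich56b}
replaced convexity by connectivity conditions when the domain is
finite-dimensional, and Pixley \cite{Pixl74} showed that this restriction cannot
be dropped. Uspenskij \cite{Uspe98} characterized the paracompact C-spaces by
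the existence of selections for all mappings with open graph and contractible
values. The sufficiency in (a) is a direct application of his theorem. The new
part of (a) is that the obstruction survives under uniform metric control.

The published counterexamples of this kind known to the author take their values
in infinite-dimensional spaces. They leave open whether finitely many unknowns,
the setting of the applications in \cite{Uder24}, can make up for an arbitrary
parameter space. By (b) and (c), three unknowns can and six cannot. In
particular, there is a mapping from the Hilbert cube to $\R^6$, with open graph
and values diffeomorphic to $\R^6$, that has no continuous selection
(Corollary \ref{cor:sel}).

The proof of (c) starts from a dimension-raising cell-like map. Such maps were
discovered by Dranishnikov \cite{Dran88}, and the version used here is due to
Dydak and Walsh \cite{DydWal93}. That they can produce finite-dimensional
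pathologies is known from \cite{DrFeWe03}. The use of asphericity in (b) follows
an idea of Kozlowski and Walsh \cite{KozWal83}.

The paper is arranged as follows. Section \ref{Sect:2} fixes the class of
problems and states the topological tools. Section \ref{Sect:3} contains the
main results, first in Banach spaces and then in $\R^n$. Section \ref{Sect:4}
deals with ideal efficiency.

As for notation, $\B$ is the closed unit ball of the space at hand, $\R^n$
carries the Euclidean norm, and $\Sf^k$ is the unit sphere of $\R^{k+1}$. The
set of points at distance at most $r$ from a set $A$ is $\ball{A}{r}$. Further,
$t^+=\max\{t,0\}$, $1/0=+\infty$, and $Q=[0,1]^{\mathbb N}$ is the Hilbert cube.
The dimension of a topological space is its covering dimension. A compactum is a
compact metric space, and polyhedra are compact.


\section{Preliminaries}\label{Sect:2}

The following assumptions are in force throughout:
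\begin{itemize}
\item[$(\mathfrak A_0)$] $P$ is a paracompact Hausdorff space and $\X$ is a
Banach space;
\item[$(\mathfrak A_1)$] the values of $\F$ are nonempty and closed;
\item[$(\mathfrak A_2)$] $C$ is a closed, convex cone different from $\{0\}$ and
$\Y$.
\end{itemize}

Three notions are taken from \cite{Uder19,Uder24}. A mapping
$\G:\X\rightrightarrows\Y$ is {\it $C$-increasing} at $x$ if there is $\alpha>1$
such that, for all small $r>0$,
\begin{equation}\label{eq:inc}
  \exists u\in\ball{x}{r}:\qquad
  \ball{\G(u)}{\alpha r}\subseteq\ball{\G(x)+C}{r}.
\end{equation}
The supremum of these $\alpha$ is denoted by $\inc(\G;C;x)$. The mapping $\G$ is
{\it $C$-concave} if
$$
  \G(tx_1+(1-t)x_2)\subseteq t\G(x_1)+(1-t)\G(x_2)+C,
  \qquad\forall x_1,x_2\in\X,\ t\in[0,1].
$$
A mapping $\G$ on a topological space is {\it Hausdorff $C$-u.s.c.} if, for all
$w_0$ and $\epsilon>0$, one has $\G(w)\subseteq\ball{\G(w_0)+C}{\epsilon}$ for
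$w$ near $w_0$.

\begin{remark}\label{rem:scalar}
Let $\Y=\R$ and $C=\R_+$, and let $\G(x)$ be $\{f(x)\}$ or $[f(x),+\infty)$.
Then the inclusion in \eqref{eq:inc} reads $f(u)\ge f(x)+(\alpha-1)r$. Hence
$\inc(\G;\R_+;x)\ge2$ whenever, for all small $r$, a step of length $r$ from $x$
raises $f$ by at least $r$. The problem with $\F=\{f\}$ will be written as
$f(p,x)\ge0$.
\end{remark}

\begin{definition}[{\bf Admissible family}]\label{def:adm}
The family $({\tt SVI}_p)$ is {\it admissible} if:
\begin{itemize}
\item[(i)] for every $p$, the mapping $\F(p,\cdot)$ is lower semicontinuous, and
one of its values lies in $\ball{C}{r}$ for some $r<+\infty$;
\item[(ii)] $\F$ is Hausdorff $C$-u.s.c. on $P\times\X$;
\item[(iii)] every $\F(p,\cdot)$ is $C$-increasing at every point, and
$\inf_{p,x}\inc(\F(p,\cdot);C;x)>1$;
\item[(iv)] for every $p$ there is a homeomorphism $h_p$ of $\X$ onto itself
such that $\F(p,h_p(\cdot))$ is $C$-concave.
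\end{itemize}
\end{definition}

In \cite[Theorem 3.4]{Uder24}, condition (ii) is required only with respect to
$p$, and (iii) only outside the solution set. So the counterexamples below
satisfy every hypothesis of that theorem except concavity. The positive results
use (ii) and (iii) in the present form.

\begin{lemma}\label{lem:strict}
For an admissible family, the mapping of strict solutions
$$
  U(p)=\{x\in\X:\ \F(p,x)+r\B\subseteq C\hbox{ for some }r>0\}\subseteq\Sol(p)
$$
has open graph and nonempty, contractible values.
\end{lemma}

\begin{proof}
Let $\F(p_0,x_0)+r\B\subseteq C$. By (ii), near $(p_0,x_0)$ one has
$\F(p,x)\subseteq\F(p_0,x_0)+C+\frac r2\B$, and hence
$\F(p,x)+\frac r2\B\subseteq C$. So the graph is open. By (iv) and the convexity
of $C$, the set $h_p^{-1}(U(p))$ is convex. It remains to see that it is
nonempty.

By \cite[Proposition 3.1]{Uder24}, conditions (i) and (iii) imply
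$\Sol(p)\ne\varnothing$. Applying \eqref{eq:inc} at a solution gives $u\in\X$,
$\alpha>1$ and $r>0$ with $\F(p,u)+\alpha r\B\subseteq\ball{C}{r}$. If
$y^*\in\Y^*$ has norm one and is nonpositive on $C$, then $y^*(y)+\alpha r\le r$
for all $y\in\F(p,u)$. By the separation theorem,
$\F(p,u)+(\alpha-1)r\B\subseteq C$.
\end{proof}

The space $P$ is a {\it C-space} if, for every sequence $(\mathcal U_k)$ of open
covers, there are families $\mathcal V_k$ of pairwise disjoint open sets such
that $\mathcal V_k$ refines $\mathcal U_k$ and $\bigcup_k\mathcal V_k$ covers
$P$. (The name is unrelated to the cone $C$.) Finite-dimensional paracompact
spaces are C-spaces, whereas $Q$ is not (see \cite{Enge95}).

A nonempty compactum is {\it cell-like} if it has the shape of a point. This is
a topological invariant. A cell-like set $T\subseteq\Sf^k$ has the \v Cech
cohomology of a point, and every neighbourhood $O$ of $T$ contains a
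neighbourhood of $T$ that is null-homotopic in $O$ (see \cite{Lach77}).

Besides textbook algebraic and differential topology, the following results will
be used.

\begin{itemize}
\item[$(\mathfrak T_1)$] A mapping from a paracompact C-space to a Banach space,
with open graph and nonempty contractible values, has a continuous selection
\cite{Uspe98}.

\item[$(\mathfrak T_2)$] If $M\subseteq\R^3$ is a connected polyhedron with
connected complement, then $\pi_k(M)=0$ for all $k\ge2$. This is a standard
consequence of the sphere theorem \cite{Papa57}.

\item[$(\mathfrak T_3)$] A compactum has dimension at most $k$ if and only if
every continuous map from a closed subset to $\Sf^k$ extends to the whole space.
Moreover, a map to $\Sf^k$ that is homotopic to an extendable one is extendable
\cite[Chapter VI]{HurWal41}.

\item[$(\mathfrak T_4)$] There are compacta $Z$ and $P_0$, with $\dim Z\le2$ and
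$\dim P_0=\infty$, and a continuous surjection $\pi:Z\to P_0$ with cell-like
fibres (\cite{DydWal93}, with the resolution theorem of Edwards and Walsh
\cite{Wals81}).

\item[$(\mathfrak T_5)$] Let $V$ be a contractible smooth manifold without
boundary, of dimension $k\ge5$. Suppose that each compact $K\subseteq V$ lies in
a compact $K'$ such that all loops in $V\setminus K'$ are null-homotopic in
$V\setminus K$. Then $V$ is diffeomorphic to $\R^k$ \cite{Stal62,Sieb68}.
\end{itemize}

The finite-dimensional changes of variables will come from the next lemma. It is
a special case of known results on submersions with Euclidean fibres
\cite{Palm78,Meig02}, and a direct proof is included for completeness.

\begin{lemma}\label{lem:straight}
Let $V\subseteq\R^m$ be open and diffeomorphic to $\R^m$. Then there is a
diffeomorphism of $\R^m\times\R$ onto
$$
  W(V)=\{(x,c)\in\R^m\times\R:\ c<0\ \hbox{ or }\ x\in V\}
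$$
that preserves the last coordinate.
\end{lemma}

\begin{proof}
Let $\psi:\R^m\to V$ be a diffeomorphism. After an affine change of $x$, one may
assume that $\psi(0)=0$ and that $D\psi(0)$ is the identity. The maps
$\psi_t(u)=\psi(tu)/t$, with $\psi_0={\rm id}$, form a smooth family of open
embeddings. Let $\chi$ be a smooth, compactly supported function equal to $1$ on
$\B$. Define a time-dependent vector field by
$\xi_t(\psi_t(u))=\chi(u)\,\partial_t\psi_t(u)$, and by $0$ outside the range of
$\psi_t$. It is smooth, and compactly supported over bounded time intervals. Its
flow $E_t$ therefore consists of diffeomorphisms of $\R^m$, and $E_t=\psi_t$ on
$\B$.

For $t>0$, the diffeomorphism $k_t(u)=tE_t(u/t)$ agrees with $\psi$ on $t\B$.
Send $(u,c)$ to $(k_{-1/c}(u),c)$ if $c<0$, and to $(\psi(u),c)$ if $c\ge0$.
Near any point with $c=0$ this map equals $(\psi(u),c)$. So it is a bijective
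local diffeomorphism onto $W(V)$.
\end{proof}


\section{Nonlocal implicit functions under hidden concavity}\label{Sect:3}

\subsection{The Banach space case}

When the space of unknowns is unrestricted, the suitable parameter spaces can be
identified exactly.

\begin{theorem}[{\bf The exact class of parameter spaces}]\label{thm:C}
Let $P$ be a paracompact Hausdorff space.
\begin{itemize}
\item[(i)] If $P$ is a C-space, every admissible family over $P$ has a global
implicit function.
\item[(ii)] If $P$ is not a C-space, there is a continuous function
$f:P\times\ell_1(P)\to\R$, $1$-Lipschitz in $x$, such that the family
$f(p,x)\ge0$ is admissible and has no global implicit function. Moreover, one
can choose $h_p$ so that $f(p,h_p(x))=x(p)$, with $h_p$ and $h_p^{-1}$ both
$2$-Lipschitz.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (i) follows from Lemma \ref{lem:strict} and $(\mathfrak T_1)$.

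To prove (ii), let $(\mathcal U_k)$ be a sequence of open covers for which the
definition of a C-space fails. Split the indices into disjoint blocks $I_j$,
$j\ge1$, with $|I_j|=2^{j+1}$. By complete regularity, for every $q\in P$ there
are continuous functions $\varphi_{j,q}:P\to[0,1]$ with $\varphi_{j,q}(q)=1$,
such that $\{\varphi_{j,q}>0\}$ lies in a member of $\mathcal U_k$ for each
$k\in I_j$. Taking minima, one may assume that
$\varphi_{j+1,q}\le\varphi_{j,q}$. For $x\in\ell_1(P)$ put
$$
  m(p,x)=\sup\sum_{j=1}^N\varphi_{j,q_j}(p)\,x(q_j)^+,\qquad
  f(p,x)=2m(p,x)-\|x\|-1,
$$
where the supremum runs over all finite sequences $q_1,\dots,q_N$ of distinct
points of $P$.

\smallskip
\noindent{\sc Step 1:} {\it admissibility.}
The function $f(p,\cdot)+1$ is a supremum of functions of the form
$\sum_q(2c_q\,x(q)^+-|x(q)|)$ with $c_q\in[0,1]$, so it is $1$-Lipschitz.

By the monotonicity in $j$, deleting from a sequence a point at which $x$
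vanishes does not decrease the sum. Hence, for finitely supported $x$, the
function $m(\cdot,x)$ is the maximum of finitely many continuous functions. Such
$x$ are dense, so $f$ is jointly continuous.

Let $e_p$ be the unit vector at $p$, and write $x=te_p+x'$ with $x'(p)=0$.
Clearly $m(p,x)\le t^++m(p,x')$. Equality holds, because $p$ can be deleted from
any sequence used for $x'$ and then appended at its end, where it has weight
$1$. Since $2t^+-|t|=t$, it follows that
$$
  f(p,te_p+x')=t+f(p,x').
$$
By Remark \ref{rem:scalar}, $\inc(f(p,\cdot);\R_+;x)\ge2$ everywhere. The map
$h_p(x)=x-f(p,x')e_p$ has inverse $x\mapsto x+f(p,x')e_p$. Both are
$2$-Lipschitz, and $f(p,h_p(x))=x(p)$. So the family is admissible.

\smallskip
\noindent{\sc Step 2:} {\it absence of a global implicit function.}
Suppose that $s$ is one. Then $s$ never vanishes, and $w_p=s(p)/\|s(p)\|$
satisfies $m(p,w_p)>\frac12=\sum_{j\ge1}2^{-j-1}$. So at every $p$ at least one
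of the continuous functions
$$
  \lambda_{j,q}(p)=\bigl(\varphi_{j,q}(p)\,w_p(q)^+-2^{-j-1}\bigr)^+
$$
is positive. For fixed $j$, fewer than $2^{j+1}$ of them are positive at any
point, because $\|w_p\|=1$. For fixed $j$ they also form a locally finite
family: near $p_0$, only those with $|w_{p_0}(q)|>2^{-j-2}$ can be positive.

Hence, for $E\subseteq P$ with $1\le|E|\le2^{j+1}$, the sets
$$
  O_{j,E}=\Bigl\{p\in P:\ \min_{q\in E}\lambda_{j,q}(p)>
  \sup_{q\notin E}\lambda_{j,q}(p)\Bigr\}
$$
are open. They cover $P$, as one sees by taking
$E=\{q:\lambda_{j,q}(p)>0\}$ for a suitable $j$. Each $O_{j,E}$ lies in
$\{\varphi_{j,q}>0\}$ for $q\in E$. If $E\ne E'$ and $|E|=|E'|$, then
$O_{j,E}\cap O_{j,E'}=\varnothing$, as one sees by comparing $\lambda_{j,q}$
with $\lambda_{j,q'}$ for $q\in E\setminus E'$ and $q'\in E'\setminus E$.

If $k$ is the $i$-th element of $I_j$, let $\mathcal V_k=\{O_{j,E}:|E|=i\}$.
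These families contradict the choice of $(\mathcal U_k)$.
\end{proof}


\subsection{The finite-dimensional case}

With few unknowns, the restriction on $P$ disappears.

\begin{theorem}[{\bf Global implicit function}]\label{thm:three}
Let $P$ be a paracompact Hausdorff space and let $n\le3$. Then every mapping
$U:P\rightrightarrows\R^n$ with open graph and nonempty contractible values has
a continuous selection. In particular, every admissible family with
$\dim\X\le3$ has a global implicit function.
\end{theorem}

\begin{proof}
The last assertion follows from the first by Lemma \ref{lem:strict}. Passing to
$U(p)\times\R^{3-n}$, one may assume that $n=3$. For compact $L$, the set
$\{q:L\subseteq U(q)\}$ is open. Moreover, every nonempty compact subset of
$U(p)$ is null-homotopic in some polyhedron in $U(p)$ that contains it: cover
the track of a contraction by finitely many small cubes.

For $k=0,1,2$ we construct a locally finite open cover $\mathcal V_k$ of $P$ and
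nonempty polyhedra $L_{k,V}$, $V\in\mathcal V_k$. Writing
$$
  K_k(q)=\bigcup\{L_{k,V}:\ V\in\mathcal V_k,\ q\in\overline V\},
$$
we require, for all $V\in\mathcal V_k$ and $q\in\overline V$, that:
\begin{itemize}
\item[(1)] $L_{k,V}\subseteq U(q)$;
\item[(2)] if $k\ge1$, then $K_{k-1}(q)$ is contained and null-homotopic in
$L_{k,V}$.
\end{itemize}
For a fixed $p$ there is a polyhedron that satisfies (1) and (2) at $q=p$. It
satisfies them for all $q$ near $p$, because local finiteness gives
$K_{k-1}(q)\subseteq K_{k-1}(p)$ there. It suffices to take a locally finite
open cover whose closures refine these neighbourhoods.

Let $\{W_i\}$ be a locally finite open cover refining all three covers, and let
$N$ be its nerve. For a simplex $\sigma$ of $N$ put
$W_\sigma=\bigcap_{i\in\sigma}W_i$. If $k=\dim\sigma\le2$, choose
$V_\sigma\in\mathcal V_k$ containing $W_\sigma$. By induction on $k$, define a
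piecewise linear map $\psi$ on the $2$-skeleton of $N$ with
$\psi(\sigma)\subseteq L_{k,V_\sigma}$. This is possible by (2), since
$\psi(\partial\sigma)\subseteq K_{k-1}(q)$ for any $q\in W_\sigma$.

For an arbitrary simplex $\sigma$, let $M_\sigma$ be the image of its
$2$-skeleton. It is a connected polyhedron, and by (1) it lies in $U(q)$ for all
$q\in W_\sigma$. Let $\widehat M_\sigma$ be the union of $M_\sigma$ with the
bounded components of its complement. This is a connected polyhedron with
connected complement, and it increases with $\sigma$.

As $U(q)$ is contractible, Alexander duality shows that
$(\R^3\cup\{\infty\})\setminus U(q)$ is connected. For $q\in W_\sigma$, this set
therefore misses the bounded components of $\R^3\setminus M_\sigma$. Thus
$\widehat M_\sigma\subseteq U(q)$ for all $q\in W_\sigma$.

By $(\mathfrak T_2)$, the map $\psi$ extends successively over the simplices of
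dimension $3,4,\dots$, with $\psi(\sigma)\subseteq\widehat M_\sigma$. A
partition of unity subordinate to $\{W_i\}$ gives a continuous map
$\kappa:P\to N$ such that $\kappa(p)$ lies in the simplex $\{i:p\in W_i\}$. Then
$\psi\circ\kappa$ is a continuous selection of $U$.
\end{proof}

The remaining counterexamples all rest on the next proposition. It provides a
moving obstacle in $\Sf^5$ that no continuous function can avoid, although its
complement always looks like the complement of a point.

\begin{proposition}[{\bf An unavoidable obstacle}]\label{pro:obst}
There are a compactum $P_0$ and a mapping $T:P_0\rightrightarrows\Sf^5$ with
compact graph such that:
\begin{itemize}
\item[(i)] for every $p$, the set $\Sf^5\setminus T(p)$ is dense in $\Sf^5$ and
diffeomorphic to $\R^5$;
\item[(ii)] every continuous $s:P_0\to\Sf^5$ satisfies $s(p)\in T(p)$ for some
$p$.
\end{itemize}
\end{proposition}

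\begin{proof}
Let $\pi:Z\to P_0$ be as in $(\mathfrak T_4)$. By $(\mathfrak T_3)$, there are a
closed set $A\subseteq P_0$ and a continuous map $g:A\to\Sf^5$ that does not
extend to $P_0$. Put $B=\pi^{-1}(A)$. The continuous maps $G:Z\to\Sf^5$ that
agree with $g\circ\pi$ on $B$ form a complete metric space $\mathcal E$ under
the uniform distance. It is nonempty by $(\mathfrak T_3)$, since $\dim Z\le2$.

\smallskip
\noindent{\sc Step 1:} {\it a generic extension.}
Call a linear subspace $E\subseteq\R^6$ rational if it is spanned by at most
three vectors of $\mathbb Q^6$. We claim that some $G\in\mathcal E$ is injective
on $Z\setminus B$ and maps $Z\setminus B$ outside all rational subspaces. The
argument is a relative form of the classical proof of the embedding theorem
\cite[Chapter V]{HurWal41}.

Let $Z_j=\{z\in Z:\dist(z,B)\ge1/j\}$. For rational $E$, let $\mathcal O_{j,E}$
consist of those $G\in\mathcal E$ for which $G(Z_j)\cap E=\varnothing$, and
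$G(z)\ne G(z')$ whenever $z,z'\in Z_j$ are at distance at least $1/j$. By
compactness, $\mathcal O_{j,E}$ is open.

To see that it is dense, fix $G\in\mathcal E$ and $\epsilon\in(0,1)$. As
$\dim Z_j\le2$, there is a finite open cover $\{O_i\}$ of $Z_j$, with at most
three members through each point, such that ${\rm diam}\,O_i<1/j$ and
${\rm diam}\,G(O_i)<\epsilon/2$. Choose $v_i\in\R^6$ within $\epsilon$ of every
point of $G(O_i)$. For a generic choice, any six or fewer of the $v_i$ are
linearly independent, and any three or fewer are linearly independent modulo
$E$. Let $H=\sum_i\kappa_iv_i$, where $\{\kappa_i\}$ is a partition of unity
subordinate to $\{O_i\}$.

On $Z_j$ one has $\|H-G\|\le\epsilon$, and $H$ takes no value in $E$. If $H(z)$
and $H(z')$ are proportional, then so are their coefficient vectors, and hence
$z$ and $z'$ lie in a common $O_i$. By the Tietze theorem there is a continuous
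$D:Z\to\epsilon\B$ equal to $H-G$ on $Z_j$ and to $0$ on $B$. The map
$(G+D)/\|G+D\|$ belongs to $\mathcal O_{j,E}$ and is within $2\epsilon$ of $G$.

By Baire's theorem some $G$ lies in all the sets $\mathcal O_{j,E}$, which
proves the claim. Define
$$
  T(p)=G(\pi^{-1}(p)).
$$
The graph of $T$ is the compact set $(\pi,G)(Z)$.

\smallskip
\noindent{\sc Step 2:} {\it proof of} (i).
For $p\in A$ one has $T(p)=\{g(p)\}$, and (i) is clear. Let $p\notin A$. Then
$T(p)$ is homeomorphic to $\pi^{-1}(p)$, and hence cell-like. It misses all
rational subspaces, so that $V=\Sf^5\setminus T(p)$ is dense.

Let $O\subseteq\Sf^5$ be open. We show that a loop in $O\setminus T(p)$ that is
null-homotopic in $O$ is null-homotopic in $O\setminus T(p)$. Take a map of a
disc into $O$ bounded by the loop, and triangulate the disc finely. Send each
vertex to a vector of $\mathbb Q^6$ close to its image, extend affinely, and
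project radially to $\Sf^5$. Each triangle is mapped into a rational subspace,
so the new disc misses $T(p)$. If the approximation is close enough, this disc
lies in $O$, and its boundary is homotopic to the given loop in
$O\setminus T(p)$.

By Alexander duality, $V$ has the homology of a point. Taking $O=\Sf^5$ shows
that $V$ is simply connected. So $V$ is contractible, by the theorems of
Hurewicz and Whitehead.

Given a compact $K\subseteq V$, take $O=\Sf^5\setminus K$ and an open
neighbourhood $O'\subseteq O$ of $T(p)$ that is null-homotopic in $O$. Then all
loops in $O'\setminus T(p)$ are null-homotopic in
$O\setminus T(p)=V\setminus K$. Thus $(\mathfrak T_5)$ applies with
$K'=\Sf^5\setminus O'$, and $V$ is diffeomorphic to $\R^5$.

\smallskip
\noindent{\sc Step 3:} {\it proof of} (ii).
Suppose that $s(p)\notin T(p)$ for all $p$. On $A$, the maps $g$ and $-s$ are
then nowhere antipodal, so they are homotopic. Since $-s$ is defined on all of
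$P_0$, the map $g$ extends to $P_0$ by $(\mathfrak T_3)$. This contradicts the
choice of $g$.
\end{proof}

From now on $P_0$ is regarded as a subset of $Q$. Put
\begin{equation}\label{eq:K}
\begin{split}
  \mathcal K&=\{(p,r\theta):\ p\in P_0,\ \theta\in T(p),\ r\ge0\}
  \subseteq Q\times\R^6,\\
  V(p)&=\{x\in\R^6:\ (p,x)\notin\mathcal K\}.
\end{split}
\end{equation}

\begin{corollary}\label{cor:sel}
The mapping $V:Q\rightrightarrows\R^6$ has open graph, and its values are dense
and diffeomorphic to $\R^6$. It has no continuous selection.
\end{corollary}

\begin{proof}
The set $\mathcal K$ is closed. If $p\notin P_0$, then $V(p)=\R^6$. If
$p\in P_0$, polar coordinates identify $V(p)$ with
$(\Sf^5\setminus T(p))\times(0,+\infty)$. For a continuous selection $s$, the
map $s/\|s\|$ on $P_0$ would contradict Proposition \ref{pro:obst}(ii).
\end{proof}

It remains to realize this obstruction by admissible problems. The first
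realization uses the fact that $\F$ may take unbounded values.

\begin{theorem}[{\bf Failure with six unknowns}]\label{thm:six}
For every $n\ge6$ there is an admissible family over the compactum $P_0$, with
$\X=\R^n$, $\Y=\R$ and $C=\R_+$, that has no global implicit function.
\end{theorem}

\begin{proof}
It suffices to treat $n=6$, since one can add variables on which $\F$ does not
depend. Let $\rho(p,\theta)$ be the distance from
$(p,\theta)\in P_0\times\Sf^5$ to the graph of $T$. For $r\ge0$ and
$\theta\in\Sf^5$ put
$$
  \sigma(p,r\theta)=\bigl(r-1/\rho(p,\theta)\bigr)^+.
$$
As $\rho$ is bounded, $\sigma$ vanishes for small $r$, and it is continuous on
$P_0\times\R^6$. Define
$$
  \F(p,x)=\Gamma(\sigma(p,x)),\qquad
  \Gamma(c)=\begin{cases}[c-1/c,+\infty)&\hbox{if }c>0,\\
  \R&\hbox{if }c\le0.\end{cases}
$$
The lower endpoint of $\F$ is a continuous function with values in
$[-\infty,+\infty)$, and for each $p$ it is finite somewhere. This gives (i) and
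(ii) of Definition \ref{def:adm}. Where $\sigma>0$, an outward radial step
raises the endpoint by at least the length of the step. Where $\sigma=0$,
inclusion \eqref{eq:inc} holds for every $\alpha$. This gives (iii).

To prove (iv), fix $p$ and write $\rho=\rho(p,\theta)$. Split $\R^6$ into the
closed sets $D_-=\{r\theta:r\rho\le1\}$ and $D_+=\{r\theta:r\rho\ge1\}$. The map
$$
  r\theta\longmapsto\frac{r(1+\rho)}{1+r}\,\theta
$$
is a homeomorphism of $D_-$ onto $\B\setminus T(p)$, with inverse
$t\theta\mapsto t\theta/(1+\rho-t)$. It sends each point
$r\theta\in D_-\cap D_+$ to $\theta$.

Let $J$ be an inversion centred at a point of $T(p)$, followed by an isometry,
that maps the open unit ball onto $\R^5\times(-\infty,0)$. Then
$J(\Sf^5\setminus T(p))=V'\times\{0\}$, where $V'\subseteq\R^5$ is open and
diffeomorphic to $\R^5$. Composing with $J$ gives a homeomorphism of $D_-$ onto
$W(V')\cap\{c\le0\}$.

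On the other side, $r\theta\mapsto J(\theta)+(0,r-1/\rho)$ is a homeomorphism of
$D_+$ onto $W(V')\cap\{c\ge0\}$. The two maps agree on $D_-\cap D_+$, which they
send onto $V'\times\{0\}$. So they define a homeomorphism of $\R^6$ onto
$W(V')$, under which $\sigma(p,\cdot)$ becomes $c^+$. By Lemma
\ref{lem:straight}, there is a homeomorphism $h_p$ of $\R^6$ such that
$\F(p,h_p(u,c))=\Gamma(c)$. This mapping is $\R_+$-concave, because $c-1/c$ is
concave on $(0,+\infty)$.

Finally, a solution $x$ of $({\tt SVI}_p)$ satisfies $\sigma(p,x)\ge1$, so that
$x\ne0$ and $x/\|x\|\notin T(p)$. Proposition \ref{pro:obst}(ii) excludes a
global implicit function.
\end{proof}

With one more unknown, the data can be made single-valued, and linear in the
hidden coordinates.

\begin{theorem}[{\bf Failure under hidden linearity}]\label{thm:seven}
For every $n\ge7$ there is a continuous function $f:Q\times\R^n\to\R$ such that:
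\begin{itemize}
\item[(i)] $\inc(f(p,\cdot);\R_+;z)\ge2$ for all $p$ and $z$;
\item[(ii)] for every $p$ there is a homeomorphism $h_p$ of $\R^n$ such that
$f(p,h_p(\cdot))$ is a coordinate function;
\item[(iii)] the inequality $f(p,z)\ge0$ has a continuous solution over every
finite-dimensional subset of $Q$, but none over $Q$.
\end{itemize}
\end{theorem}

\begin{proof}
Again it suffices to treat $n=7$. Write $z=(x,t)\in\R^6\times\R$. Let
$\phi:Q\times\R^6\to[0,+\infty)$ be any continuous function with zero set
$\mathcal K$, and put
\begin{equation}\label{eq:S}
  S(p)=\{(x,t):\ t\,\phi(p,x)\ge1\},\qquad d(p,z)=\dist(z,S(p)),
\end{equation}
$$
  f(p,x,t)=\bigl(t-1/\phi(p,x)\bigr)^+-d(p,x,t).
$$
The first term of $f$ is continuous. The function $d$ is lower semicontinuous,
because $S$ has closed graph and nonempty values in $\R^7$. If $(x,t)\in S(p)$
and $\epsilon>0$, then $(x,t+\epsilon)$ is interior to $S(q)$ for all $q$ near
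$p$. Hence $d$ is also upper semicontinuous, and $f$ is continuous.

On $S(p)$ one has $f=t-1/\phi\ge0$, and outside $S(p)$ one has $f=-d<0$. In the
first case $f$ grows at unit rate as $t$ increases. In the second case it grows
at unit rate along a segment to a nearest point of $S(p)$. By Remark
\ref{rem:scalar}, this proves (i).

To prove (ii), fix $p$. The function $t\mapsto f(p,x,t)$ is strictly increasing.
This is clear on $S(p)$. If $z\notin S(p)$ and $w$ is a nearest point of $S(p)$,
then $w+(0,\epsilon)$ is interior to $S(p)$ for every $\epsilon>0$, so that
$d(p,z+(0,\epsilon))<d(p,z)$.

As $S(p)\subseteq\{t>0\}$, one has $f\to-\infty$ for $t\to-\infty$. If
$x\in V(p)$, then $f\to+\infty$ for $t\to+\infty$. If $x\notin V(p)$, then $f$
stays negative, and it tends to $0$ for $t\to+\infty$ because $V(p)$ is dense.
Therefore
$$
  (x,t)\longmapsto(x,f(p,x,t))
$$
is a continuous bijection of $\R^7$ onto $W(V(p))$. It is a homeomorphism by
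invariance of domain. Lemma \ref{lem:straight} and Corollary \ref{cor:sel} now
give (ii).

The family $f(p,z)\ge0$ is thus admissible, and Theorem \ref{thm:C}(i) applies
over every finite-dimensional subset of $Q$. The $x$-component of a continuous
solution over $Q$ would be a continuous selection of $V$, which does not exist.
\end{proof}

\begin{remark}
If uniform increase is not required, the data can be made smooth. Embed $P_0$ in
$\ell_2$ instead of $Q$, and define $\mathcal K\subseteq\ell_2\times\R^6$ as in
\eqref{eq:K}. Its complement is a countable union of open balls. A sum of bump
functions on these balls, with rapidly decreasing positive weights, is a
$C^\infty$ function $\phi\ge0$ with zero set $\mathcal K$. The function
$$
  f(p,x,t)=e^t\phi(p,x)-e^{-t}
$$
is $C^\infty$ on $\ell_2\times\R^7$ and satisfies $\partial f/\partial t>0$. The
map $(x,t)\mapsto(x,f(p,x,t))$ is a diffeomorphism onto $W(V(p))$, so each
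$f(p,\cdot)$ is linear in suitable global smooth coordinates. Yet the equation
$f=0$ has no continuous solution over $\ell_2$, because it forces $x\in V(p)$.
\end{remark}

\begin{remark}
The dimensions $4$ and $5$ are not settled here, nor is dimension $6$ for
single-valued data. Fact $(\mathfrak T_2)$ is false in $\R^4$, while the general
position argument in Proposition \ref{pro:obst} needs a sphere of dimension at
least $2\cdot2+1$.
\end{remark}


\section{Applications to ideal efficiency in parametric vector
optimization}\label{Sect:4}

Let $C=\R^m_+$ and consider the unconstrained problems
$$
  C\hbox{-}\min\ g(p,z),\qquad z\in\R^n. \leqno({\tt VOP}_p)
$$
A point $z$ is {\it ideal efficient} if $g(p,\R^n)-g(p,z)\subseteq C$. The set
of such points is denoted by $\mathcal{IE}(p)$. By \cite[Theorem 4.4]{Uder24},
the mapping $\mathcal{IE}$ has a continuous selection if every $g(p,\cdot)$ is
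$C$-convex and:
\begin{itemize}
\item[$(\mathfrak V_1)$] for every $p$, the set $g(p,\R^n)$ is closed and
$g(p,\R^n)\setminus C$ is bounded;
\item[$(\mathfrak V_2)$]
$\inf\{\inc(-g(p,\cdot);C;z):\ p\in P,\ z\notin\mathcal{IE}(p)\}>1$;
\item[$(\mathfrak V_3)$] $g$ is continuous in $z$, and continuous in $p$
uniformly with respect to $z$.
\end{itemize}
Hidden convexity cannot replace convexity here, even for objectives that are
uniformly close to a fixed convex one. Let $\mathbf 1=(1,\dots,1)\in\R^m$.

\begin{theorem}[{\bf Failure of continuous dependence}]
For all $m\ge1$ and $\epsilon\in(0,1)$ there is a function
$g:Q\times\R^7\to\R^m$ satisfying $(\mathfrak V_1)$--$(\mathfrak V_3)$ such
that:
\begin{itemize}
\item[(i)] for every $p$, the function $g(p,h_p(\cdot))$ is $C$-convex for some
homeomorphism $h_p$ of $\R^7$;
\item[(ii)] every component of $g(p,x,t)$ differs from $(-t)^+$ by at most
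$\epsilon$;
\item[(iii)] $\mathcal{IE}$ has nonempty values, but no continuous selection.
\end{itemize}
\end{theorem}

\begin{proof}
We make a special choice of $\phi$ in \eqref{eq:S}. Let $\delta(p,x)$ be the
distance from $(p,x)$ to $\mathcal K$, and put
$$
  \eta(x)=\frac{\epsilon}{2+2\|x\|},\qquad
  \mu(p,x)=\max_{\|x'-x\|\le\eta(x)}\delta(p,x').
$$
The function $\mu$ is continuous, and it is positive because $V(p)$ is dense. As
$Q$ is compact, there is a continuous $\Lambda:\R_+\to(0,+\infty)$ with
$\Lambda(R)\,\eta(x)\,\mu(p,x)\ge1$ whenever $p\in Q$ and $\|x\|\le R+1$. Take
$\phi(p,x)=\Lambda(\|x\|)\,\delta(p,x)$ and
$$
  g(p,z)=d(p,z)\,\mathbf 1 .
$$
Then $\mathcal{IE}=S$ and $d=(-f)^+$, so (i) and (iii) follow from the proof of
Theorem \ref{thm:seven}. Since $g(p,\R^7)=\R_+\mathbf 1$, condition
$(\mathfrak V_1)$ holds. A step of length $r\le d(p,z)$ towards a nearest point
of $S(p)$ adds $r\mathbf 1$ to $-g$. As $r\mathbf 1+r\B\subseteq C$, inclusion
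\eqref{eq:inc} holds with $\alpha=2$. This gives $(\mathfrak V_2)$.

If $x'$ attains the maximum defining $\mu(p,x)$, then $\|x\|\le\|x'\|+1$. Hence
$(x',t)\in S(p)$ for all $t\ge\eta(x)$. Together with
$S(p)\subseteq\{t>0\}$, this yields
\begin{equation}\label{eq:e}
  0\le e(p,x,t):=d(p,x,t)-(-t)^+\le2\eta(x),
\end{equation}
which proves (ii).

It remains to check the uniformity in $(\mathfrak V_3)$. The function $d$ is
nonincreasing and $1$-Lipschitz in $t$. So $e$ is a nonincreasing function of
$|t|$ on each of the half-lines $t\ge0$ and $t\le0$. It tends to $0$ for
$t\to+\infty$, because $V(p)$ is dense. For any $(x',\tau)\in S(p)$,
$$
  \lim_{t\to-\infty}e(p,x,t)\le
  \lim_{t\to-\infty}\bigl(\|(x',\tau)-(x,t)\|-|t|\bigr)=\tau .
$$
Here $\tau$ can be arbitrarily small, since $\inf\eta=0$. So $e$ also tends to
$0$ for $t\to-\infty$.

By Dini's theorem, both limits are uniform for $p\in Q$ and bounded $x$. In view
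of \eqref{eq:e}, the continuous function $e$ vanishes at infinity on
$Q\times\R^7$. It is therefore uniformly continuous, and $(\mathfrak V_3)$
follows.
\end{proof}


\end{document}
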